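\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of Global Extendability for Local Atoms\\
in Sparse Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single block of a sparse moment relaxation can determine some coordinates
of a global minimizer. Sun proved that, in a value-exact relaxation, the atoms
of a simplicially regular block of maximum rank include the projection of
every global minimizer. We give a shorter proof of the full theorem. Counting
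the eigenvalues of one matrix pencil yields a quadrature formula for every
optimal solution, and the three conclusions follow by substituting into it.
The proof needs no preliminary lemma and uses no kernels, ranges, or relative
interiors. We also prove Sun's two rank-one certificates directly, without
the main theorem.
\end{abstract}

\section{Introduction}

The moment hierarchy of \citet{lasserre2001} bounds the minimum of a
polynomial optimization problem (POP) from below by semidefinite programs.
When the variables interact only in small groups, its sparse version works
with one small moment matrix per group \citep{waki2006,lasserre2006}. Often
only some of these matrices decompose into atoms, and one would like to know
what those atoms say about the minimizers.

\paragraph{Problem statement.}
Let $\mathcal C$ be a family of \emph{cliques} $\Delta\subseteq[n]$ covering
$[n]$, and consider
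\begin{equation}
 f^\star=\min_{x\in K}f(x),\qquad
 f(x)=\sum_{\Delta\in\mathcal C}f_\Delta(x_\Delta),\qquad
 K=\{x\in\mathbb R^n:x_\Delta\in K_\Delta\ \text{for all }\Delta\in\mathcal C\}.
 \label{eq:pop}
\end{equation}
Each $f_\Delta$ is a polynomial, and each $K_\Delta$ is defined by finitely
many polynomial constraints $g\ge0$ and $h=0$ in $x_\Delta$. The set $K$ is
nonempty and compact, so the set $X^\star$ of global minimizers is nonempty.
A value $a$ of $x_J$ is \emph{globally extendable} if $a\in\pi_J(X^\star)$.

\paragraph{Extraction methods.}
The classical sparse criteria impose a rank condition on every clique
\citep{lasserre2006,fantuzzi2025}. \citet[Theorem~7]{sun2026} needs just one
block. If the relaxation is value exact, and the block has maximum rank over
the optimal face and is simplicially regular, then its atoms contain
$\pi_J(X^\star)$. Sun's proof, the only one we know, has four stages. A lemma
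compares the kernels and ranges of optimal blocks. The range inclusion is
converted into a matrix inequality. Relative interiors give positive weights.
Finally, a rank-one matrix is compared with the ranges of its summands.

\begin{quote}\itshape
Can all conclusions of the theorem be obtained from the rank bound in one
step, without describing any subspace?
\end{quote}

\paragraph{Contributions.}
We show that they can. The key observation is that a rank bound is a system
of polynomial equations, so it persists along a line after the line has left
the optimal face.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
 \item \textbf{A one-step proof of the main theorem.} Theorem~\ref{thm:main}
 is Sun's theorem with its hypotheses and conclusions unchanged. Besides the
 definitions, the proof uses two facts: a univariate polynomial with
 infinitely many roots is zero, and the eigenvalues of a symmetric matrix
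 depend continuously on its entries.
 \item \textbf{Direct proofs of the rank-one certificates.} Rank-one
 extendability reduces to a $2\times2$ minor
 (Proposition~\ref{prop:rank-one}), and the boundary certificate to one
 exchange identity (Theorem~\ref{thm:boundary}). Neither proof involves the
 faces of the pseudo-moment cone.
\end{enumerate}
All three statements are Sun's, and only the proofs are offered as new. The
original arguments are not long. Section~\ref{sec:comparison} records exactly
which of their steps are removed and which are kept.

\paragraph{Paper organization.}
We fix the definitions in \S\ref{sec:prelim} and illustrate the idea in
\S\ref{sec:example}. The proofs are in \S\ref{sec:proofs}, and the comparison
is in \S\ref{sec:comparison}. Appendix~\ref{app:related} credits the earlier
ideas that we use.

\paragraph{Notation.}
For $J\subseteq[n]=\{1,\dots,n\}$, we write $\pi_J(x)=x_J=(x_j)_{j\in J}$.
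The set $\mathbb N_d^J$ consists of the exponents of degree at most $d$
supported on $J$. The corresponding monomials form the vector $v_d^J$ and span
the space $\mathbb R[x_J]_d$. The symbol $X\succeq0$ means that $X$ is
symmetric positive semidefinite.

\section{Moment relaxations and atomic candidates}
\label{sec:prelim}

\subsection{Sparse moment relaxations}

Fix an order $\kappa\ge1$ such that every $f_\Delta$ and every constraint has
degree at most $2\kappa$. A sequence $y$ indexed by
$\bigcup_{\Delta\in\mathcal C}\mathbb N_{2\kappa}^\Delta$ defines the linear
functional $L_y$ with $L_y(x^\alpha)=y_\alpha$. For $J$ contained in a clique,
the \emph{block} of $y$ on $J$ is
\[
 M^J(y)=(y_{\alpha+\beta})_{\alpha,\beta\in\mathbb N_\kappa^J}.
\]
Its entries are exactly the moments $y_\alpha$ with
$\alpha\in\mathbb N_{2\kappa}^J$. The sparse relaxation minimizes $L_y(f)$
subject to $y_0=1$ and
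\begin{equation}
 M^\Delta(y)\succeq0,\qquad
 L_y\bigl(g\,v_d^\Delta(v_d^\Delta)^\top\bigr)\succeq0,\qquad
 L_y(x^\alpha h)=0.
 \label{eq:relaxation}
\end{equation}
Here $\Delta$ ranges over $\mathcal C$, $g$ and $h$ range over the constraints
of $K_\Delta$, $d=\kappa-\lceil\deg(g)/2\rceil$, and
$\alpha\in\mathbb N^\Delta_{2\kappa-\deg h}$.

Let $\rho$ be the optimal value. The \emph{optimal face} $\mathcal F$ is the
convex set of optimal solutions, and $M^J(y)$ is an \emph{optimal block} if
$y\in\mathcal F$. For $x\in K$, the evaluation sequence $[x]=(x^\alpha)_\alpha$
is feasible with objective value $f(x)$. The relaxation is \emph{value exact}
if $\rho=f^\star$. In that case
\begin{equation}
 [x^\star]\in\mathcal F\qquad\text{for every }x^\star\in X^\star.
 \label{eq:evaluation}
\end{equation}

\subsection{Simplicial regularity and atomic representations}

The \emph{pseudo-moment cone} $\mathcal P^J$ consists of all positive
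semidefinite matrices of the form
$(w_{\alpha+\beta})_{\alpha,\beta\in\mathbb N_\kappa^J}$, with no normalization
of $w_0$. It contains the optimal blocks on $J$ and the point evaluations
$E(a)=v_\kappa^J(a)v_\kappa^J(a)^\top$. A \emph{face} of $\mathcal P^J$ is a
convex subcone $F$ such that $X,Y\in\mathcal P^J$ and $X+Y\in F$ imply
$X,Y\in F$.

\begin{definition}[Simplicial regularity, \citealp{sun2026}, after \citealp{kang2026}]
A matrix $A\in\mathcal P^J$ is \emph{simplicially regular}, with \emph{atomic
candidates} $a_1,\dots,a_r\in\mathbb R^{|J|}$, if $E(a_1),\dots,E(a_r)$ are
linearly independent and the smallest face of $\mathcal P^J$ containing $A$ is
$\cone\{E(a_1),\dots,E(a_r)\}$.
\end{definition}

\begin{definition}[Locally feasible atomic representation]
A probability measure $\sum_i\lambda_i\delta_{a_i}$ with finitely many atoms
$a_i\in K_\Delta$ and weights $\lambda_i>0$ is a \emph{locally feasible atomic
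representation} of $y$ on $\Delta$ if $L_y(q)=\sum_i\lambda_iq(a_i)$ for all
$q\in\mathbb R[x_\Delta]_{2\kappa}$.
\end{definition}

\section{A motivating example}
\label{sec:example}

The following example shows how maximum rank controls a pencil at negative
values of its parameter. It is not used in the proofs.

\begin{example}
Minimize $(x_1^2-1)^2+(x_1x_2)^2+(x_2x_3)^2$ over $[-1,1]^3$, with cliques
$\{1,2\}$ and $\{2,3\}$, order $\kappa=2$, and $J=\{1\}$. The minimizers are
the points $(\pm1,0,u)$ with $u\in[-1,1]$, and $\rho=f^\star=0$. Every optimal
$y$ has $L_y((x_1^2-1)^2)=0$, so the first and last rows of $M^J(y)$ agree.
The optimal blocks therefore form the segment from $E(-1)$ to $E(1)$.
\end{example}

Take $B=E(1)$. At the midpoint $A$ of the segment, which has the maximum rank
two,
\[
 A+tB=\tfrac12E(-1)+\bigl(\tfrac12+t\bigr)E(1).
\]
This matrix has rank at most two for every real $t$. Near $t=0$ its two
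nonzero eigenvalues are positive, so it stays positive semidefinite for
slightly negative $t$. At the endpoint $A=E(-1)$ the rank is only one. This
leaves room for another nonzero eigenvalue, and $A+tB$ is indefinite for every
$t<0$. The next section applies the same count in general.

\section{Direct proofs of global extendability}
\label{sec:proofs}

\subsection{Extendability from simplicial regularity}

\begin{theorem}[Global extendability, {\citealp[Theorem~7]{sun2026}}]
\label{thm:main}
Let the relaxation be value exact, let $J$ lie in a clique, and let
$\bar y\in\mathcal F$. Suppose that $A=M^J(\bar y)$ has maximum rank among the
optimal blocks on $J$ and is simplicially regular with candidates
$a_1,\dots,a_r$. Then:
\begin{enumerate}[label=\textup{(\alph*)}]
 \item every optimal block on $J$ lies in $\conv\{E(a_1),\dots,E(a_r)\}$;
 \item $\varnothing\ne\pi_J(X^\star)\subseteq\{a_1,\dots,a_r\}$, so some
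 candidate is globally extendable;
 \item there are unique $\lambda_i>0$ with $\sum_i\lambda_i=1$ and
 $\bar y_\alpha=\sum_i\lambda_ia_i^\alpha$ for all
 $\alpha\in\mathbb N_{2\kappa}^J$.
\end{enumerate}
When $J=\Delta$ is a clique, moreover,
$\pi_\Delta(X^\star)\subseteq\{a_1,\dots,a_r\}\cap K_\Delta$, so some candidate
is locally feasible. If all of them are, then $\sum_i\lambda_i\delta_{a_i}$ is
a locally feasible atomic representation of $\bar y$.
\end{theorem}

\begin{proof}
Put $s=\rank A$, take $y\in\mathcal F$, and put $B=M^J(y)$. For $t\ge0$ the
matrix $(A+tB)/(1+t)$ is an optimal block, so the minors of order $s+1$ of
$A+tB$ vanish. They are polynomials in $t$, hence $\rank(A+tB)\le s$ for
\emph{all real} $t$. For small $\varepsilon>0$, the matrix $A-\varepsilon B$
still has $s$ positive eigenvalues, and the rank bound leaves no room for a
negative one. Thus $A=(A-\varepsilon B)+\varepsilon B$ is a sum of two elements
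of $\mathcal P^J$, and $B$ lies in every face containing $A$. So
$B=\sum_i\beta_iE(a_i)$ with $\beta_i\ge0$, that is,
\begin{equation}
 L_y(q)=\sum_{i=1}^r\beta_i\,q(a_i)
 \qquad\text{for all }q\in\mathbb R[x_J]_{2\kappa}.
 \label{eq:quadrature}
\end{equation}

(a) Take $q=1$ to get $\sum_i\beta_i=1$.

(b) For $x^\star\in X^\star\ne\varnothing$, take $y=[x^\star]$, as
\eqref{eq:evaluation} allows, and $q=\|x_J-x_J^\star\|^2$. Then
$0=\sum_i\beta_i\|a_i-x_J^\star\|^2$, so some $a_i$ equals $x_J^\star$.

(c) Take $y=\bar y$ and $\lambda_i=\beta_i$. Linear independence makes the
weights unique. It also makes $\cone\{E(a_i):i\ne k\}$ a proper face of the
smallest face containing $A$, and hence a face of $\mathcal P^J$. This face
cannot contain $A$, so $\lambda_k>0$ for each $k$.

The statements about $J=\Delta$ follow from (b), (c), and
$\pi_\Delta(K)\subseteq K_\Delta$.
\end{proof}

\subsection{Extendability from rank one}

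When the maximum rank is one, the minors of order two settle everything.

\begin{proposition}[Rank-one extendability, {\citealp[Corollary~8]{sun2026}}]
\label{prop:rank-one}
Let the relaxation be value exact, let $J$ lie in a clique, and suppose that
every optimal block on $J$ has rank one. Then $\pi_J(X^\star)$ is a single
point $c$, and $M^J(y)=E(c)$ for all $y\in\mathcal F$. In particular,
$c_j=L_y(x_j)$ for $j\in J$.
\end{proposition}

\begin{proof}
For $w\in\mathcal F$ and $\alpha,\beta\in\mathbb N_\kappa^J$, the minor on rows
$0,\alpha$ and columns $0,\beta$ gives $w_{\alpha+\beta}=w_\alpha w_\beta$.
Take any $x^\star\in X^\star$ and $y\in\mathcal F$, and put $c=x_J^\star$.
Applying this relation to $y$ and to $w=(y+[x^\star])/2$ gives
\[
 0=4(w_{2\alpha}-w_\alpha^2)
  =2y_\alpha^2+2c^{2\alpha}-(y_\alpha+c^\alpha)^2
  =(y_\alpha-c^\alpha)^2.
\]
Hence $y_{\alpha+\beta}=y_\alpha y_\beta=c^{\alpha+\beta}$, which says that
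$M^J(y)=E(c)$. The first moments of $y$ determine $c$, so $c$ does not depend
on $x^\star$.
\end{proof}

\subsection{Extendability through the boundary}

The \emph{boundary} $\partial\Delta$ of a clique $\Delta$ is the set of its
indices that also belong to another clique.

\begin{theorem}[Boundary certificate, {\citealp[Theorem~10]{sun2026}}]
\label{thm:boundary}
Let the relaxation be value exact, and suppose that every optimal block on
$\partial\Delta$ has rank one. If $\sum_i\lambda_i\delta_{a_i}$ is a locally
feasible atomic representation of some $\bar y\in\mathcal F$ on $\Delta$, then
every $a_i$ is globally extendable.
\end{theorem}

\begin{proof}
Fix $x^\star\in X^\star$ and put $c=x^\star_{\partial\Delta}$. By
Proposition~\ref{prop:rank-one}, $\bar y$ and $[x^\star]$ have the same moments
on $\partial\Delta$. In particular,
$\sum_i\lambda_i\|(a_i)_{\partial\Delta}-c\|^2
=L_{\bar y}(\|x_{\partial\Delta}-c\|^2)=0$, so every $a_i$ agrees with
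$x^\star$ on $\partial\Delta$.

Now let the two solutions trade their parts on $\Delta$. Let $x^i$ be $x^\star$
with $x^\star_\Delta$ replaced by $a_i$. Let $y'$ be $\bar y$ with its moments
on $\Delta$ replaced by those of $[x^\star]$. No coordinate or moment of
another clique changes, and the new data satisfy the constraints on $\Delta$.
Thus $x^i\in K$ and $y'$ is feasible. Only the term $f_\Delta$ of the objective
is affected, so
\[
 \sum_i\lambda_i\bigl(f(x^i)-f^\star\bigr)
 =\sum_i\lambda_if_\Delta(a_i)-f_\Delta(x_\Delta^\star)
 =\rho-L_{y'}(f)\le0.
\]
Every term on the left is nonnegative and every $\lambda_i$ is positive. Hence
$x^i\in X^\star$ for all $i$.
\end{proof}

\section{Comparison with the original proofs}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps that have changed. Our proof of
Theorem~\ref{thm:main} keeps one step of Sun's, namely the splitting
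$A=(A-\varepsilon B)+\varepsilon B$ followed by the face property. The
inequality behind this step is part of the content of the theorem. Indeed,
(a) and (c) imply
\[
 A-\varepsilon B=\sum_i(\lambda_i-\varepsilon\beta_i)E(a_i)\succeq0
 \qquad\text{for }\varepsilon=\min_i\lambda_i,
\]
so every proof of the full statement establishes it. Our proof obtains it
straight from the rank hypothesis and then reads the conclusions off
\eqref{eq:quadrature}.

\begin{table}[h]
\centering\small
\caption{Steps of the original proofs and their replacements.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.18\textwidth}p{0.47\textwidth}p{0.28\textwidth}@{}}
\toprule
Claim & \citet{sun2026} & This paper\\
\midrule
$A-\varepsilon B\succeq0$
 & Lemma~6 (kernel of a sum, dimension count, orthogonal complements), then
   the fact that range inclusion implies domination
 & Eigenvalue count on $A+tB$\\[2pt]
$x_J^\star$ is a candidate
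 & Ranges of the summands of a rank-one matrix, normalization of evaluation
   vectors, first moments
 & One substitution in \eqref{eq:quadrature}\\[2pt]
$\lambda_i>0$
 & Relative interiors of a minimal face and of a simplicial cone
 & Minimality of the face\\[2pt]
Rank-one case
 & Factorization, Hankel identities, minimal face, main theorem
 & Minors of order two\\[2pt]
Boundary certificate
 & Rank-one case, Lemma~9 on conditional optimality, then a second replacement
 & Rank-one case and one exchange\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Global extendability under simplicial regularity comes down to an eigenvalue
count. The count gives every optimal solution a quadrature formula on the
atomic candidates, and a squared distance then places each global minimizer
among them. The two rank-one certificates are more elementary still and do not
depend on the facial geometry of the pseudo-moment cone.

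\appendix
\section{Related work}
\label{app:related}

\paragraph{Extraction from a single block.}
\citet{kang2026} showed that a moment matrix with suitably few generic atoms
lies on a simplicial face generated by those atoms. \citet{sun2026} took this
property as a hypothesis and proved the three results of \S\ref{sec:proofs}.
Besides the splitting noted in \S\ref{sec:comparison}, we borrow two devices
from Sun's treatment of the boundary certificate. One is the zero-variance
test, which we also use in the main theorem. The other is the replacement of
interior variables, which we apply to both solutions at once.

\paragraph{Maximum rank and minimal faces.}
The minimal faces of a spectrahedron were described by \citet{ramana1995}.
In dense relaxations, the kernel of a maximum-rank moment matrix is the
standard tool for showing that extraction misses no solution
\citep{llr2008,laurent2009}. Sun's common-range lemma is the blockwise form of
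that argument. Our proofs use none of these results.

\paragraph{Pencils of bounded rank.}
Both halves of our eigenvalue count are classical. Treating the minors of
$A+tB$ as polynomials in $t$ is standard in the theory of matrix spaces of
bounded rank, associated with \citet{flanders1962}. The local constancy of
inertia at fixed rank is discussed by \citet{schneider1966}. We claim only
their use in shortening the proof of the extendability theorem.

\end{document}
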